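# Local energy statistics without spatial disorder: Poisson levels for typical translation-invariant Ising interactions of infinite range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local REM conjecture of Bauke and Mertens says that neighbouring energy levels of a disordered spin system behave like independent random variables. We show that spatial disorder is not needed. We consider Ising systems with one fixed, summable, translation-invariant interaction, whose coupling constants range over prescribed intervals. The results hold for Lebesgue-almost every choice of these constants, provided the lengths of the intervals do not decay too fast with the range.

For pair interactions in dimension $d\ge2$ with free boundary conditions, we prove both parts of the conjecture at energies of the order of the square root of the volume. With the explicit Gaussian normalisation, the gaps between levels are asymptotically independent exponential variables, and neighbouring levels have asymptotically orthogonal configurations. This covers exponentially decaying ferromagnets arbitrarily close to the nearest-neighbour Ising model. The ratios of gaps are also Poissonian among the lowest $K$ distinct levels, as soon as $K$ exceeds a stretched exponential of the volume. For general many-body interactions on the torus, in any dimension, we obtain Poissonian gap ratios below every energy density above that of the ground state.

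## 1. Introduction

Bauke and Mertens [BM] conjectured that the spectrum of a disordered spin system, seen at the scale of the level spacing, is that of Derrida's random energy model (REM). A typical Hamiltonian in this setting is
$$
H_N(\sigma)=-\sum_{A\subset\Lambda_N}J_A\prod_{x\in A}\sigma_x,\qquad \sigma\in\{-1,1\}^{\Lambda_N},\tag{1.1}
$$
with independent, continuously distributed couplings $J_A$. The conjecture has two parts. After rescaling, the levels near a given energy should form a Poisson process. Moreover, the configurations that carry these levels should be asymptotically orthogonal.

For number partitioning this was proved in [BCP] and [BCMN]. Bovier and Kurkova [BK], whose paper is our starting point, proved it for mean-field and short-range spin glasses, and allowed the energy to grow moderately with the volume. The range of energies in which the deterministic normalisation is correct was determined in [BCMN] for number partitioning and the Sherrington–Kirkpatrick model, and in [BK2] for the generalised REM. Directed polymers were treated in [Ku], and randomly sampled levels in [BGK] and [CF].

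All these results average over couplings that vary independently from place to place. Bauke and Mertens attribute the phenomenon to the entropy of this quenched disorder. The short-range models of [BK] are translation invariant *in law*: $J_A$ and $J_{A+x}$ are independent and identically distributed. We ask what happens if instead
$$
J_{A+x}=J_A\quad\text{for all }x,\tag{1.2}
$$
and the interaction is kept fixed as the volume $V$ grows. There is then no sample to average over, and the statistics must be taken over the levels of a single system.

Under (1.2), an interaction of finite range produces only polynomially many different energies, so the conjecture cannot hold for every interaction. We prove that it holds for almost every one, in families that may be arbitrarily small perturbations of a given model. Each coupling constant is taken from an interval of half-length $a_A$, and "almost every" refers to the product of the normalised Lebesgue measures. All interactions are summable, and $\theta<1$ is fixed.

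* Take pair interactions with free boundary conditions, with $a_v\ge c\exp(-|v|^{\theta d})$ for two spins at displacement $v$. If $d\ge2$, both parts of the conjecture hold at energies of order $\sqrt V$, with the explicit Gaussian normalisation (Theorem 3.2).
* For the same interactions in any dimension, the lowest $K$ distinct levels have Poissonian gap ratios whenever $K\ge\exp(V^\beta)$ with $\beta>\theta$ (Theorem 3.1).
* Take general interactions on the torus, with $a_A\ge c\exp(-\exp(\ell^{\theta d}))$ for sets $A$ of linear size $\ell$. The levels within $\varepsilon V$ of the ground state, counted modulo translations, have Poissonian gap ratios for every $\varepsilon>0$ (Theorem 3.5).

The proofs do not exhibit an explicit interaction with these properties. In this respect they resemble the metric results related to the Berry–Tabor conjecture [BT], such as those on flat tori [Sa] and lacunary sequences [RZ]. The nearest precedent we know for a spin-like spectrum without spatial disorder is [BS], which bounds the pair correlation of the sums $\sum_j\pm\lambda^j$ for almost every $\lambda$ in a suitable interval. We know of no earlier proof of Poisson statistics under (1.2).

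The method of [BK] does not apply here. As a function of the couplings, an energy is dominated by the first few terms, so no local central limit theorem holds. We instead compare the number of very close tuples of levels with the number of tuples in a much larger window, without computing either. Linearly dependent tuples are controlled by a theorem of Shao [Sh] on additive energy. One must also decide which configurations the interaction can distinguish. For pair interactions this is the phase problem of crystallography.

Section 2 proves an abstract theorem, and Section 3 applies it to the two classes of interactions.

## 2. An abstract theorem

Throughout, $e_1,e_2,\dots$ are independent exponential variables of mean one. For a list $E_1\le\dots\le E_K$ we write $g_i=E_{i+1}-E_i$. A sequence of lists with $K\to\infty$ is called **locally Poisson** if, for every $k\ge2$ and $i$ uniform in $\{1,\dots,K\}$,
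$$
\frac{(g_i,\dots,g_{i+k-1})}{g_i+\dots+g_{i+k-1}}\ \Longrightarrow\ \frac{(e_1,\dots,e_k)}{e_1+\dots+e_k}.
$$
Ratios of gaps, as in [OH], require no knowledge of the density of states. Quantities that are undefined for a vanishing proportion of the indices $i$ may be given arbitrary values.

Let $n$ run through an infinite set of integers. For each $n$ consider the levels
$$
H(x)=h(x)+\sum_{j=1}^Ma_j\omega_jx_j,\qquad x\in\Gamma_n .\tag{2.1}
$$

**Assumptions A.** *There is $\theta\in(0,1)$ such that, with $Q=\exp(n^\theta)$, the following hold for large $n$.*

*(i) $\Gamma_n\subset\{-n,\dots,n\}^M$ is deterministic, $M\le Q$ and $|\Gamma_n|\le2^n$.*

*(ii) The $a_j$ are deterministic, $a_j\ge1/Q$, and $|h(x)|+\sum_ja_j|x_j|\le Q$ on $\Gamma_n$.*

*(iii) The $\omega_j$ are independent and uniform on $[-1,1]$. The function $h$ may be random, but is independent of $(\omega_j)_{j\le M}$.*

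Nothing is assumed about the dependence between different $n$. Let $E_1\le E_2\le\cdots$ be the ordered levels, and let $\mathcal N(I)$ be the number of levels in an interval $I$.

**Theorem 2.1.** *Suppose that Assumptions A hold, and let $\beta\in(\theta,1)$. Almost surely, for every sequence $K=K_n$ with $\exp(n^\beta)\le K\le|\Gamma_n|$, there are families of disjoint intervals, called bins, with the following properties.*

*(a) Every bin has length at most one. The bins shorter than $\exp(-n^\beta)$ lie in a single interval of length one.*

*(b) If $i$ is uniform in $\{1,\dots,K\}$, then $E_i$ lies in a bin $I$ with probability tending to one, and for every $k$*
$$
\frac{\mathcal N(I)}{|I|}\,(g_i,\dots,g_{i+k-1})\Longrightarrow(e_1,\dots,e_k).
$$

*In particular, the lowest $K$ levels are locally Poisson.*

**Remark.** No hypothesis is made on covariances or on the density of states. The counterpart of Assumption A(ii) of [BK], which limits the number of degenerate tuples, holds automatically. This is the content of the next proposition.

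We use the following theorem of Shao [Sh], which extends a result of Kane and Tao [KT] for $q=2$. There is an absolute constant $c>0$ such that, for all $q\ge2$, all $M$ and all $S\subset\{0,\dots,q-1\}^M$,
$$
\#\{(x^1,\dots,x^4)\in S^4:x^1+x^2=x^3+x^4\}\le|S|^{3-c/\log q}.\tag{2.2}
$$

**Proposition 2.2.** *Let $S\subset\{1\}\times\{-n,\dots,n\}^M$ with $|S|\le K$, and fix $p$. For large $n$, the number of $p$-tuples in $S$ of rank $r$ is at most $n^CK^r$. If $r<p$, the number of such tuples with distinct entries is at most $n^CK^{r-c/\log n}$. The constants $C,c>0$ depend only on $p$.*

*Proof.* Choose a basis among the entries of the tuple. By Cramer's rule, the other entries are combinations of the basis whose coefficients are ratios of integers bounded by $r!\,n^r$. There are $n^{O(1)}$ choices for the positions of the basis and for these coefficients. Once they are fixed, the basis determines the tuple. This proves the first bound.

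Now let the entries be distinct and $r<p$. One entry outside the basis satisfies, together with $q-1$ entries of the basis, a fixed relation $\sum_{j=1}^qb_jx^j=0$ with non-zero integers $b_j$. We have $q\ge3$, since distinct vectors with first coordinate $1$ are not proportional.

Put $\hat S(t)=\sum_{x\in S}e^{2\pi i\,t\cdot x}$ on the torus $(\mathbb R/\mathbb Z)^{M+1}$. Multiplication by $b_j$ preserves Haar measure. By Hölder's inequality and (2.2), the number of solutions in $S^q$ is
$$
\int\prod_{j=1}^q\hat S(b_jt)\,dt\le\int|\hat S|^q\le|S|^{q-3}\Big(\int|\hat S|^2\int|\hat S|^4\Big)^{1/2}\le K^{q-1-c/\log n}.
$$
The remaining basis vectors can be chosen in at most $K^{r-q+1}$ ways. ∎

*Proof of Theorem 2.1.* We condition on $h$; all estimates will be uniform in it. We adjoin a coordinate $x_0=1$, with $a_0=1$ and an independent $\omega_0$. This translates all levels by the same amount and does not affect the assertion. After a slight increase of $\theta$, Assumptions A still hold.

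Fix $\alpha\in(\theta,\beta)$, and let $R$ be the power of two in $[e^{n^\alpha},2e^{n^\alpha})$. For every fixed $C$ and $c>0$,
$$
Q^C=R^{o(1)},\qquad R^C=o\big(K^{c/\log n}\big).\tag{2.3}
$$
It suffices to treat the $O(n^2)$ values $K=\lfloor(1+1/n)^j\rfloor$ between $\frac12\exp(n^\beta)$ and $|\Gamma_n|$, since every admissible $K$ exceeds one of them by a factor $1+o(1)$.

Two distinct vectors differ by at least one in some coordinate. Hence
$$
\mathbb P(|H(x)-H(x')|\le u)\le Qu\qquad(x\ne x').\tag{2.4}
$$
By the Borel–Cantelli lemma, almost surely all gaps exceed $8^{-n}$ for large $n$.

**Step 1: the bins.** Consider the maximal half-open dyadic intervals $J$ with $E_K-\sup J\ge|J|$. They partition $(-\infty,E_K)$. One of length $\ell$ lies in $[E_K-4\ell,E_K-\ell]$, and there are at most two of each length. Those that contain a level have
$$
8^{-n}/4\le\ell\le2Q.\tag{2.5}
$$
Split each $J$ whose length satisfies (2.5) into $R$ equal parts of length $\eta=\ell/R$. These are the *bins of scale $\ell$*. There are $O(n)$ scales, and (a) holds.

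**Step 2: two ways of counting tuples.** Fix $k\ge1$, put $p=k+1$, and fix bounded non-degenerate intervals $B_1,\dots,B_k$ with rational endpoints. Write $|B|=\prod_j|B_j|$. For a scale $\ell$, let $W_\ell$ be the set of integer powers of $1+1/n$ in
$$
[\,\ell/(2RK),\ 2n^2\ell/K\,].
$$
It has $O(n^2)$ elements, all smaller than $\eta$.

For an interval $I$ of length $\eta$ and $w\in W_\ell$, define two probability densities on $\mathbb R^p$:
$$
\psi_1(u)=\frac{\mathbf 1\{u_0\in I,\ u_j-u_0\in wB_j\text{ for }1\le j\le k\}}{\eta\,w^k|B|},\qquad
\psi_2(u)=\frac{\mathbf 1\{u\in I^p\}}{\eta^p}.
$$
Put $\psi=\psi_1-\psi_2$ and
$$
D(I,w)=\sum_{x^0,\dots,x^k\ \text{distinct}}\psi\big(H(x^0),\dots,H(x^k)\big).
$$
We claim that, for large $n$, with probability at least $1-4/Q-R^{-1/10}$,
$$
\sum_{I\text{ bin of scale }\ell}\ \sum_{w\in W_\ell}\eta\,|D(I,w)|\le R^{-1/10}\,\ell\,(K/\ell)^p.\tag{2.6}
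$$

**Step 3: proof of (2.6).** Let $\delta=\ell/Q^3$. Replace each $\omega_j$ by $(1-\delta)y_j+\delta\xi_j$, where $y_j$ is uniform on $[-1,1]$, $\xi_j$ has density $(1-|u|)_+$, and all are independent. The new variable has density at most $1/(2(1-\delta))$ on $[-1,1]$. The joint law therefore changes by at most $2\delta Q\le4/Q$ in total variation.

Condition on $y$, and let $H^0$ and $E_K^0$ denote the values at $\xi=0$. All levels, and hence $E_K$, differ from these values by at most $\ell/Q^2$. The bins of scale $\ell$ are thus among the at most $5R$ dyadic intervals of length $\eta$ in $[E_K^0-5\ell,E_K^0-\ell/2]$. Fix one of them, $I$. Only vectors in
$$
S=\{x:H^0(x)<E_K^0\}
$$
can contribute to $D(I,w)$, and $|S|<K$. Both the list of intervals and $S$ depend on $y$ alone.

For the rest of this step we measure energies in units of $\ell$. Let $x^1,\dots,x^r$ be linearly independent, with $r\le2p$. Choose $r$ coordinates on which they have a non-singular minor, and condition on the other $\xi_j$. The minor is an integer matrix, so its determinant is at least one in modulus and its inverse has entries $n^{O(1)}$. Since $a_j\ge1/Q$, it follows that
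$$
(H(x^1),\dots,H(x^r))\text{ has a density whose supremum and Lipschitz constant are at most }Q^C.\tag{2.7}
$$

Expand $\mathbb E(D^2\mid y)$ as a sum over pairs $(\mathbf x,\mathbf x')$ of $p$-tuples in $S$. Suppose first that the $2p$ vectors are linearly independent. The function $\psi\otimes\psi$ has integral zero, $L^1$ norm at most $4$, and support of diameter $O(1/R)$. By (2.7), these pairs contribute at most $Q^CR^{-1}K^{2p}$.

For the other pairs we bound $|\psi|$ by $\psi_1+\psi_2$, and write $\lesssim$ for an inequality up to a factor $R^C$. Thus
$$
\psi_1\lesssim K^k,\qquad\psi_2\lesssim1,\qquad w\lesssim1/K.
$$
In each case below we apply (2.7) to a basis, and count tuples by Proposition 2.2.

* *Terms $\psi_1\otimes\psi_1$, with disjoint tuples of joint rank $r<2p$.* Basis vectors from the same tuple must have energies within $O(w)$ of one another, near $I$. This has probability $\lesssim K^{-(r-2)}$, so the term is $\lesssim K^{2p-r}$. There are $\lesssim K^{r-c/\log n}$ such pairs.
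* *Terms $\psi_1\otimes\psi_1$, where the tuples share an entry and have joint rank $r$.* Now all energies must be within $O(w)$ of one another, so the term is $\lesssim K^{2p-r-1}$. There are $\lesssim K^r$ such pairs.
* *Mixed terms, where the tuple carrying $\psi_1$ has rank $r<p$.* The term is $\lesssim K^kK^{-(r-1)}=K^{p-r}$. There are $\lesssim K^{r-c/\log n}K^p$ such pairs.
* *The remaining mixed terms, and the terms $\psi_2\otimes\psi_2$.* Each is $\lesssim1$. There are $\lesssim K^{2p-1}$ pairs of joint rank less than $2p$.

Restoring the units and using (2.3), we obtain
$$
\mathbb E(D^2\mid y)\le\big(Q^CR^{-1}+R^CK^{-c/\log n}\big)(K/\ell)^{2p}\le R^{-1/2}(K/\ell)^{2p}.
$$
The left side of (2.6) therefore has expectation $O(n^2)R^{-1/4}\ell(K/\ell)^p$. Markov's inequality proves the claim.

**Step 4: conclusion.** The exceptional probabilities are summable over $n$, the $O(n^2)$ values of $K$ and the $O(n)$ scales. There are countably many choices of $k$ and $B_1,\dots,B_k$. So almost surely, for each such choice, (2.6) holds for all $K$ and $\ell$ once $n$ is large. We fix such a realisation.

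Call a bin *heavy* if $\mathcal N(I)\ge K/(n^2R)$. The other bins together contain $O(K/n)$ levels. For a heavy bin of scale $\ell$, the density $\rho_I=\mathcal N(I)/\eta$ lies in $[K/(n^2\ell),RK/\ell]$. We can thus choose $w_I\in W_\ell$ with $w_I\rho_I=1+O(1/n)$.

Let $T(I)$ count the tuples of distinct vectors with $H(x^0)\in I$ and $H(x^j)-H(x^0)\in w_IB_j$ for all $j$. The sum of $\psi_2$ over distinct tuples is $(1+o(1))\rho_I^p$, uniformly over heavy bins. Hence
$$
T(I)=(1+o(1))\,|B|\,\mathcal N(I)+|B|\,\eta\,w_I^k\,D(I,w_I).
$$
By (2.6) and $w_I\le2n^2\ell/K$, the last terms add up to $O(n^{2k+1}R^{-1/10}K)=o(K)$. Therefore
$$
\frac1K\sum_{I\text{ heavy}}T(I)\longrightarrow|B_1|\cdots|B_k|.\tag{2.8}
$$

Choose $E_i$ uniformly among the levels in heavy bins, and let $I$ be its bin. Then (2.8) says that all factorial moments of the point process $\sum_{j\ne i}\delta_{(E_j-E_i)/w_I}$ converge to those of the standard Poisson process on $\mathbb R$. By the method of moments, the process converges weakly to it. Its first $k$ positive points give (b). ∎

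## 3. Examples

In both examples $V=N^d$ is the volume, and we apply Theorem 2.1 with $n=V$. The interaction does not depend on $N$.

### 3.1. Pair interactions

Let $\Lambda=\{0,\dots,N-1\}^d$. Let $\mathbb Z^d_+$ be the set of lexicographically positive vectors, and $|v|$ the supremum norm. Define
$$
H_N(\sigma)=-\sum_{v\in\mathbb Z^d_+}J_vC_v(\sigma),\qquad C_v(\sigma)=\sum_{x:\ x,\,x+v\in\Lambda}\sigma_x\sigma_{x+v}.
$$

**Assumption B.** *We have $J_v=J_v^0+a_v\omega_v$ with $\omega_v\in[-1,1]$, where for some $c>0$ and $\theta\in(0,1)$*
$$
\sum_v(|J_v^0|+a_v)<\infty,\qquad a_v\ge c\exp(-|v|^{\theta d}).
$$

"Almost every $J$" refers to independent uniform $\omega_v$. For an example in $d\ge2$, take $a_v=\varepsilon e^{-|v|}$ and $J^0_v=2a_v$, and add $1$ to $J_v^0$ for the coordinate unit vectors. Every interaction in this family is an exponentially decaying ferromagnet, at distance $O(\varepsilon)$ from the nearest-neighbour Ising model.

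As in [BK], we identify configurations that have the same energy for all values of the couplings. Thus the *levels* $E_1<E_2<\cdots$ are the distinct values of $H_N$. Almost surely they correspond bijectively to the distinct vectors $C(\sigma)=(C_v(\sigma))_{|v|<N}$.

**Theorem 3.1.** *Let $d\ge1$, suppose that Assumption B holds, and let $\beta\in(\theta,1)$. For almost every $J$, and every sequence $K$ between $\exp(V^\beta)$ and the total number of levels, the lowest $K$ levels are locally Poisson.*

*Proof.* Let $\Gamma_V$ be the set of vectors $-C(\sigma)$, and put $h(x)=\sum_vJ^0_vx_v$. Assumptions A hold with any exponent in $(\theta,\beta)$. ∎

Replacing $J$ by $-J$ gives the same statement for the highest $K$ levels.

In the centre of the spectrum we can identify the normalisation. Let $s^2=2^{-V}\sum_\sigma H_N(\sigma)^2$, so that $s^2/V\to\sum_vJ_v^2$, and set
$$
\delta_N(E)=\sqrt{2\pi}\;s\;2^{2-V}\exp\big(E^2/2s^2\big).
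$$
This is the mean spacing at $E$ of $2^{V-2}$ independent centred Gaussian variables of variance $s^2$.

**Theorem 3.2.** *Let $d\ge2$, and suppose that Assumption B holds. For almost every $J$ the following are true.*

*(i) There are $(1+o(1))2^{V-2}$ levels. All but $o(2^V)$ of them are attained at exactly four configurations, related by the global spin flip and the point reflection of $\Lambda$.*

*(ii) Let $a<b$ be real, and let $i$ be uniform among the indices with $E_i/s\in[a,b]$. Then, for every $k$,*
$$
\delta_N(E_i)^{-1}(g_i,\dots,g_{i+k-1})\Longrightarrow(e_1,\dots,e_k).
$$

*(iii) For the same $i$, every $k$ and every $\varepsilon>0$, the following has probability tending to one. Any two configurations whose energies are different members of $\{E_i,\dots,E_{i+k}\}$ satisfy $|\sum_x\sigma_x\sigma'_x|\le\varepsilon V$.*

We need two propositions. The first concerns the polynomials
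$$
P_\sigma(z)=\sum_{x\in\Lambda}\sigma_xz^x,\qquad P_\sigma^*(z)=(z_1\cdots z_d)^{N-1}P_\sigma(1/z).
$$
The second of these belongs to the reflected configuration. We have $C(\sigma)=C(\sigma')$ if and only if $P_\sigma P_\sigma^*=P_{\sigma'}P^*_{\sigma'}$. If moreover $P_\sigma$ is irreducible in $\mathbb Z[z]$, it divides $P_{\sigma'}$ or $P^*_{\sigma'}$, and so $P_{\sigma'}$ is $\pm P_\sigma$ or $\pm P_\sigma^*$. This link between factorisation and the phase problem is classical; see [RS].

**Proposition 3.3.** *If $d\ge2$, then $P_\sigma$ is irreducible for all but $o(2^V)$ configurations.*

For $d=2$ this is a theorem of Bary-Soroker and Kozma [BSK]. We adapt their proof, which rests on an argument of Rivin.

*Proof.* Let $\sigma$ be uniform and put $L=N^{d-1}$. Suppose first that $P_\sigma$ is a product of two factors which both involve $z_1$. Substitute $z_j=2^{N^{j-2}}$ for $j\ge2$. We obtain $\sum_{i=0}^{N-1}t_iz_1^i$, where the $t_i$ are independent and uniform on the $2^L$ odd integers in $(-2^L,2^L)$. Since $t_{N-1}\ne0$, this polynomial has two integer factors of positive degree.

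Condition on $t_0$ and $t_{N-1}$. There are at most $N$ choices for the degrees of the factors. By the divisor bound, there are $2^{o(L)}$ choices for their leading and constant coefficients. The other $N-3$ coefficients take at most $q^{N-3}$ values modulo $q=2^L+1$. These values determine $t_1,\dots,t_{N-2}$ modulo $q$, and hence exactly. The probability of such a factorisation is therefore at most
$$
N\,2^{o(L)}\,q^{N-3}\,2^{-L(N-2)}=2^{-L+o(L)}.
$$
The same bound holds for every other variable.

If $P_\sigma$ is a product of two non-constant factors with no variable in common, then $\sigma$ is a tensor product of two arrays of signs, each with at most $L$ entries. There are at most $2^{d+2L}=o(2^V)$ such $\sigma$. ∎

**Remark.** The polynomial $P_\sigma P_\sigma^*$ has at most $2dN$ irreducible factors, so a level is attained by at most $2\cdot4^{dN}$ configurations. Flipping any subset of a fixed set of $cV$ spins in a ground state costs at most $\varepsilon V$, if $c=c(\varepsilon)$ is small. For $d\ge2$ there are thus exponentially many levels below $\min H_N+\varepsilon V$. Theorem 3.1 therefore applies below every energy density above that of the ground state.

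The second proposition is a local limit theorem on very small scales, for fixed $J$. Let $\mu$ be the law of $H_N(\sigma)$ for uniform $\sigma$, and let $G$ be the centred Gaussian law of variance $s^2$.

**Proposition 3.4.** *Suppose that Assumption B holds, and let $\beta\in(0,1)$. For almost every $J$, the law of $H_N/s$ converges to the standard Gaussian law, and*
$$
\sum_I|\mu(I)-G(I)|\to0,
$$
*uniformly over families of disjoint intervals $I$ with lengths in $[\exp(-V^\beta),1]$.*

*Proof.* The terms of $H_N$ with $|v|>m$ have total variance at most $V\sum_{|v|>m}J_v^2$. The first assertion thus follows from the central limit theorem for finitely dependent fields.

Write $\langle\cdot\rangle$ for the average over independent uniform configurations. Put $Z(t)=\langle e^{itH_N}\rangle$ and $T=\exp(2V^\beta)$. We show that almost surely
$$
s\int_{|t|\le T}\big|Z(t)-e^{-s^2t^2/2}\big|^2dt\to0.\tag{3.1}
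$$

*Small $t$.* Put $J_{-v}=J_v$, and split $\Lambda$ into even and odd sites. The Cauchy–Schwarz inequality in the even spins gives
$$
|Z(t)|^2\le\Big\langle\prod_{x\text{ even}}|\cos(th_x)|\Big\rangle,\qquad h_x=\sum_{y\text{ odd}}J_{x-y}(\sigma_y-\sigma_y').
$$
The $h_x$ are uniformly bounded. So there is a deterministic $t_0>0$ such that, for $|t|\le t_0$, the product is at most $\exp(-t^2\sum_xh_x^2/2)$.

Almost surely the nearest-neighbour couplings are non-zero, and then $\langle\sum_xh_x^2\rangle\ge cV$. By summability, changing one spin changes $\sum_xh_x^2$ by $O(1)$. The bounded differences inequality yields
$$
|Z(t)|^2\le e^{-cVt^2}+e^{-cV}.
$$
Together with the central limit theorem and dominated convergence, this disposes of the range $|t|\le t_0$ in (3.1).

For larger $t$ we average over $J$. With $\Delta_v=C_v(\sigma)-C_v(\sigma')$,
$$
\mathbb E|Z(t)|^2\le\Big\langle\prod_v\min\Big(1,\frac1{|t|\,a_v|\Delta_v|}\Big)\Big\rangle.\tag{3.2}
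$$

*The range $t_0\le|t|\le V$.* Fix a set $F\subset\mathbb Z^d_+$ of twelve vectors. Choose $cV$ disjoint cubes in $\Lambda$ of radius $\max_{v\in F}|v|$. Say that the centre $x$ of a cube has type $v\in F$ if
$$
\sigma_{x+v}+\sigma_{x-v}=2\quad\text{and}\quad\sigma_{x+v'}+\sigma_{x-v'}=0\ \text{ for all other }v'\in F.
$$
Except with probability $e^{-cV}$, each type occurs at least $cV$ times, for a smaller $c>0$.

Condition on $\sigma'$ and on all spins of $\sigma$ other than the centres that have a type. The $\Delta_v$, $v\in F$, are then independent. Each is a constant plus twice a simple random walk with at least $cV$ steps. Hence (3.2) is $O((\log V/\sqrt V)^{12})$, and its integral over this range is $O(V^{-4})$.

*The range $V\le|t|\le T$.* Let $F=\{v\in\mathbb Z^d_+:|v|\le N/2,\ |t|a_v\ge2\}$. By Assumption B,
$$
|F|\ge c\min\big((\log|t|)^{1/\theta},V\big).
$$
For $v\in F$, the factor in (3.2) is at most $(3+\cos(\pi\Delta_v/4))/4$. This is the mean of $\exp(i\pi\epsilon_v\Delta_v/4)$, where $\epsilon_v$ equals $0$ with probability $3/4$ and $\pm1$ with probability $1/8$ each. Take the $\epsilon_v$ independent. All of them vanish with probability $(3/4)^{|F|}$.

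Fix $\epsilon\ne0$, and join $x$ to $x+v$ whenever $\epsilon_v\ne0$. Write $\sigma'_x=\sigma_x(-1)^{b_x}$, and call an edge $xy$ cut if $b_x\ne b_y$. Then $\exp(\frac{i\pi}4\sum_v\epsilon_v\Delta_v)$ is a product of factors $\pm i\sigma_x\sigma_y$ over the cut edges. Its average over $\sigma$ vanishes unless every site meets an even number of cut edges.

These conditions are linear equations for $b$ over $\mathbb F_2$. Let $v^*$ be the lexicographically largest vector with $\epsilon_{v^*}\ne0$. If $x+v^*\in\Lambda$, the last variable in the equation at $x$ is $b_{x+v^*}$. There are at least $V/2^d$ such $x$, so the system has at least this rank. Consequently
$$
\mathbb E|Z(t)|^2\le(3/4)^{|F|}+2^{-V/2^d}.
$$
Since $\theta,\beta<1$, the integral over this range is also $O(V^{-4})$. As $s=O(\sqrt V)$ and $\sum_NV^{-7/2}<\infty$, we obtain (3.1).

Let $\xi$ be an independent variable with characteristic function $(1-|t|)_+$. By (3.1) and Plancherel's theorem, the density of $(H_N+\xi/T)/s$ converges to the standard Gaussian density in $L^2$. Since both are probability densities, it also converges in $L^1$.

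Finally, $|\xi|/T\le\exp(-\frac32V^\beta)$ with probability tending to one. The points within this distance of an endpoint of one of the intervals $I$ form a set of $G$-measure $o(1)$, uniformly in the family. So the probability that an endpoint separates $H_N$ from $H_N+\xi/T$ tends to zero, and the proposition follows. ∎

*Proof of Theorem 3.2.* Only $O(2^{V/2})$ configurations satisfy $P_\sigma^*=\pm P_\sigma$. So (i) follows from Proposition 3.3.

For (ii), fix $\beta\in(\theta,1)$, and let $K$ be the number of levels at most $bs$. By (i) and the central limit theorem, $K/2^{V-2}\to\Phi(b)$, where $\Phi$ is the standard Gaussian distribution function. Take the bins of Theorem 2.1. Those shorter than $\exp(-V^\beta)$ lie in a unit interval, and so contain $o(2^V)$ levels. For the others, (i) and Proposition 3.4 give
$$
\sum_I\big|\mathcal N(I)-2^{V-2}G(I)\big|=o(2^V).
$$

Let $i$ be uniform in $\{1,\dots,K\}$, and let $I$ be the bin of $E_i$. Then $E_i/s$ is tight and $|I|\le1=o(s)$. It follows that
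$$
\delta_N(E_i)\,\frac{\mathcal N(I)}{|I|}\to1\quad\text{in probability}.
$$
Theorem 2.1(b) now gives the convergence in (ii) for the levels at most $bs$. The same holds for the levels below $as$. Subtracting the two empirical averages of a bounded continuous test function gives (ii).

For (iii), at most $2\cdot4^Ve^{-\varepsilon^2V/2}$ pairs of configurations have $|\sum_x\sigma_x\sigma_x'|>\varepsilon V$. By (2.4), the expected number of these with
$$
0<|H_N(\sigma)-H_N(\sigma')|\le V2^{-V}
$$
is at most $2^Ve^{-cV}$. By Markov's inequality and the Borel–Cantelli lemma, their number is almost surely $o(2^V)$, for every rational $\varepsilon>0$. On the other hand, (ii) shows that $E_{i+k}-E_i\le V2^{-V}$ with probability tending to one. Each such pair affects at most $k+1$ indices $i$, which proves (iii). ∎

### 3.2. General interactions

Now let $\Lambda=(\mathbb Z/N\mathbb Z)^d$. Let $A$ run through the non-empty finite subsets of $\mathbb Z^d$ modulo translations, and let $\ell(A)$ be the least $m$ such that a translate of $A$ lies in $\{0,\dots,m-1\}^d$. Put
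$$
H_N(\sigma)=-\sum_{\ell(A)\le N}J_AX_A(\sigma),\qquad X_A(\sigma)=\sum_{x\in\Lambda}\prod_{y\in A}\sigma_{x+y}.
$$

**Assumption C.** *We have $J_A=J_A^0+a_A\omega_A$ with $\omega_A\in[-1,1]$, where for some $c>0$ and $\theta\in(0,1)$*
$$
\sum_A|A|\,(|J_A^0|+a_A)<\infty,\qquad a_A\ge c\exp\big(-\exp(\ell(A)^{\theta d})\big).
$$

Here we list one energy for each translation class of configurations, and make no further identification.

**Theorem 3.5.** *Let $d\ge1$, and suppose that Assumption C holds. For almost every $J$ and every $\varepsilon>0$, the energies of the translation classes with $H_N\le\min H_N+\varepsilon V$ are locally Poisson.*

*Proof.* The couplings of long range are too small to be used in Theorem 2.1. We show that those of logarithmic range already separate almost all configurations.

Fix $\kappa\in(1,1/\theta)$ and put $m=\lceil(\log V)^{\kappa/d}\rceil$. The *$m$-pattern* of $\sigma$ at $x$ is $(\sigma_{x+y})_{y\in\{0,\dots,m-1\}^d}$. Call $\sigma$ *regular* if its $V$ patterns of size $m-1$ are all different.

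A regular configuration is determined up to translation by the numbers $X_A$ with $\ell(A)\le m$. This is the standard argument from shotgun assembly [MR]. The number of occurrences of a given $m$-pattern is a linear combination of $V$ and these $X_A$. So if $\sigma'$ has the same $X_A$ as a regular $\sigma$, its $m$-pattern at $x$ occurs in $\sigma$ at a unique site $\pi(x)$. For a coordinate unit vector $u$, the $(m-1)$-pattern of $\sigma'$ at $x+u$ then occurs in $\sigma$ both at $\pi(x)+u$ and at $\pi(x+u)$. These sites must coincide, and hence $\pi$ is a translation.

Let $\Gamma_V$ consist of the vectors $(-X_A(\sigma))_{\ell(A)\le m}$ of regular configurations. Absorb into $h$ the deterministic part of $H_N$ and all terms with $\ell(A)>m$. This is a well-defined function on $\Gamma_V$, by the previous paragraph. There are at most $2^{m^d}$ coordinates, and their amplitudes are at least $\exp(-V^{o(1)})$. So Assumptions A hold with exponent $1/2$. For almost every $J$, the lowest $K$ regular classes are therefore locally Poisson for all $K\ge\exp(V^{2/3})$.

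Fix such a $J$ and $\varepsilon>0$. Put $t=\min H_N+\varepsilon V$, and let $\mathcal M(u)$ be the number of configurations with $H_N\le u$. One spin flip changes the energy by $O(1)$, so $\mathcal M(t)\ge e^{cV}$. It remains to show that a proportion $o(1/V)$ of these configurations is irregular. The irregular classes then form a proportion $o(1)$ of the list, and inserting them changes only a proportion $o(1)$ of the blocks of consecutive gaps.

We first prove that, for some $C_0$ independent of $N$ and $u$,
$$
\mathcal M(u+1)\le C_0\,\mathcal M(u)\qquad(u\ge t).\tag{3.3}
$$
Let $\sigma^0$ be a ground state, and suppose $H_N(\sigma)>t$. Replace $\sigma$ by $\sigma^0$ in a uniformly chosen cube of side $L$. By summability, the terms that meet the cube without lying in it have total weight $o(L^d)$ as $L\to\infty$, uniformly in large $N$. The mean decrease of the energy is thus
$$
\frac{L^d}V\big(H_N(\sigma)-H_N(\sigma^0)\big)+o(L^d)\ge\frac{\varepsilon L^d}2
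$$
for a large fixed $L$. The decrease is always $O(L^d)$. So, for $L$ large, at least $cV$ of the cubes give a decrease of at least one. A given configuration results from at most $V2^{L^d}$ such replacements. Hence
$$
cV\big(\mathcal M(u+1)-\mathcal M(u)\big)\le V2^{L^d}\mathcal M(u),
$$
which is (3.3).

Let $\nu$ be the probability measure with weights $(2C_0)^{-(H_N(\sigma)-t)_+}$. By (3.3), the total weight is at most $(1+2C_0)\mathcal M(t)$. The uniform measure on $\{H_N\le t\}$ is therefore bounded by $(1+2C_0)\nu$.

A spin flip changes a weight by a bounded factor. So there is $\gamma<1$ such that, under $\nu$, any prescribed values on a set $F$ of sites have probability at most $\gamma^{|F|}$, conditionally on the spins outside $F$.

For $x\ne y$, the cube of side $m-1$ at $x$ contains a set $F$ of at least $(m-1)^d/3$ sites that is disjoint from $F+y-x$. Indeed, the graph joining $z$ to $z+y-x$ has degree at most two. If the $(m-1)$-patterns at $x$ and $y$ agree, the spins in $F$ are determined by those outside $F$. Thus
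$$
\nu(\sigma\text{ is irregular})\le V^2\gamma^{(m-1)^d/3}.
$$
Since $\kappa>1$, this decays faster than any power of $V$, and the proof is complete. ∎
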